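\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\sA}{\mathsf A}
\newcommand{\sJ}{\mathsf J}

\title{Constant-Gap Quantum Capacity Regions for Pseudorandom\\ Coherent Deterministic Broadcast Channels}
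\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coherent deterministic broadcast channel is an isometry that maps basis states to product basis states. We study the unassisted transmission of an independent quantum message to each receiver. For every two-receiver channel of this kind, we prove outer bounds given by semidefinite programs. They determine the capacity region to within a constant when both outputs have dimension $d$ and the possible output pairs form a regular expander, or a random graph of fixed density $f$. The region is then close to the convex hull of $(0,0)$, $(1,0)$, $(0,1)$ and $(f,f)$, scaled by $\log(fd)$. For large random graphs, the bounds differ by at most $3.2$ qubits per receiver with high probability. Time sharing is therefore nearly optimal up to density one half and loses an unbounded amount above it. We also find the exact capacity regions of channels defined by Hadamard matrices and the exact sum capacity of a channel defined by the magic square game. For $K$ receivers, we prove that time sharing is optimal to within $\log K+O(1)$ qubits per receiver whenever the channel has bounded codegree. As a consequence, the confidential classical sum capacity can exceed the quantum sum capacity by a factor arbitrarily close to $K$. No coherent deterministic channel has a larger factor than $K$.
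\end{abstract}

\section{Introduction}

A deterministic broadcast channel gives each receiver a function of the input. For two receivers, its capacity region was found by Marton and Pinsker (see \cite{ElGamalKim}), and its capacity region for mutually confidential messages by Cai and Lam \cite{CaiLam}. If the outputs together determine the input, the channel extends linearly to an isometry. Belzig, Ghosal, Salek and Smith \cite{BGSS} showed that this coherent extension has the same confidential region as the classical channel. They also determined the quantum capacity region of one such isometry, the Blackwell channel. There, time sharing is optimal, and the confidential sum capacity is about $1.39$ times the quantum sum capacity. Here we ask what the quantum capacity region of a typical channel in this class is, and how large the separation can become.

Quantum broadcast channels were studied in \cite{YHD}, and a regularized formula for independent quantum messages was obtained in \cite{DHL}. General converse bounds come from squashed entanglement \cite{STW} and from relaxations to no-signalling and PPT-preserving codes \cite{HLRS}. The limitation studied here cannot be detected by a bound that remains valid under free classical communication. With that assistance, entanglement combing \cite{YangEisert} attains a sum rate equal to the logarithm of the input dimension. To our knowledge, the Blackwell converse of \cite{BGSS} is the only earlier result that captures this limitation for a coherent deterministic channel.

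We describe a two-receiver channel by the bipartite graph of its output pairs. Our main result gives the capacity region, up to a constant, when this graph has equal sides and is a regular expander or a random graph of fixed density. If the degree is $q$ and the density is $f$, the quantum sum capacity is $\max\{1,2f\}\log q+O(1)$. The confidential sum capacity of the same channels is essentially $2\log q$ at every density. A second theorem treats any number of receivers under a codegree condition, with no assumption on regularity or output dimensions.

The difficulty is to control codes whose inputs are entangled across channel uses and which also entangle the receivers with each other. We begin with the dephasing step of the Blackwell proof in \cite{BGSS}. Strong subadditivity then reduces the problem to a trade-off between relative entropies of coherence in a single use, with auxiliary systems of unbounded dimension. Our main technical contribution consists of two bounds on this trade-off that do not depend on those dimensions.

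The first bound combines a norm inequality with the resolvent representation of relative entropy \cite{Kosaki}. The norm inequality is an operator counterpart of the Cauchy--Schwarz argument in \cite{SFR}, which shows that the inner product extracts randomness from two independent processes. Its proof is similar in form to that of operator weak monotonicity \cite{LKH}, and the resulting programs resemble eigenvalue bounds for bicliques \cite{Haemers}. The second bound shows that tests for coherence at different receivers are nearly orthogonal on the output space. It adapts a counting argument for graphs without four-cycles, also used for Schatten norms in \cite{Harcharras}, and relies on Frenkel's integral formula \cite{Frenkel}.

Finally, we apply these results to channels built from nonlocal games. Such games were used to construct multiple access channels in \cite{LALS}. In our examples, the quantum strategy for the magic square \cite{Mermin,Peres} attains the quantum sum capacity. Popescu--Rohrlich correlations \cite{PR} give confidential codes whose sum rate approaches $K$ times the quantum sum capacity.

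\section{Notation}

Alphabets are finite and Hilbert spaces have finite dimension. We use $\log$ for the binary logarithm and measure entropies in bits unless stated otherwise. The binary entropy is $h_2$, the relative entropy is $D(\cdot\|\cdot)$, and $I_c(R\rangle B)=H(B)-H(RB)$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. We write $[d]=\{1,\dots,d\}$ and $t_+=\max\{t,0\}$, and $\sJ$ is the all-ones matrix.

For regions $\mathcal R,\mathcal R'\subseteq\mathbb R_{\ge0}^K$, we write
\[
 \mathcal R\subseteq_\delta\mathcal R'
\]
if $((Q_1-\delta)_+,\dots,(Q_K-\delta)_+)\in\mathcal R'$ for every $Q\in\mathcal R$.

\section{Main results: Quantum capacity regions to within a constant}

\subsection{Operational model}

Let $G\subseteq\cY_1\times\dots\times\cY_K$ be nonempty. The associated \emph{coherent deterministic broadcast channel} is the isometry
\[
 U_G:\ket{x}\longmapsto\ket{x_1}^{B_1}\cdots\ket{x_K}^{B_K},\qquad x\in G.
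\]
Its range is denoted by $\mathcal S_G$. For $K=2$, we regard $G$ as a bipartite graph with biadjacency matrix $\sA$.

\begin{definition}[Quantum capacity region]
In an $n$-block code, the sender encodes systems $A_1,\dots,A_K$ into the inputs of $U_G^{\otimes n}$ by an arbitrary channel. Each $A_i$ is maximally entangled with its own reference $R_i$. Receiver $i$ applies a decoding channel to $B_i^n$, and no other resources are available. The error is the trace distance between the decoded state and the product of the $K$ maximally entangled states. A tuple $(Q_1,\dots,Q_K)$ is achievable if there are codes with vanishing error and $\liminf n^{-1}\log\dim A_i\ge Q_i$. The closure of the achievable set is $\cQ(G)$, and its largest sum rate is $Q_\Sigma(G)$.
\end{definition}

Let $q_i$ be the largest number of points of $G$ that agree outside coordinate $i$. These points span a noiseless channel to receiver $i$. Hence $\cQ(G)$ contains the \emph{time-sharing simplex}
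\[
 \cT(G)=\conv\{0,\ (\log q_1)e_1,\ \dots,\ (\log q_K)e_K\}.
\]

\subsection{Main results}

For $q\ge1$ and $0<f<1$, put
\[
 \cP(q,f)=(\log q)\cdot\conv\{(0,0),(1,0),(0,1),(f,f)\}.
\]
This is the time-sharing triangle when $f\le1/2$.

\begin{theorem}[Expanders and random graphs]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $G\subseteq[d]\times[d]$ be $q$-regular, with density $f=q/d\in(0,1)$. Suppose that, for some $\beta\ge1$,
\begin{equation}\label{eq:expander}
 \|\sA-f\sJ\|\le2\beta\sqrt{f(1-f)d}.
\end{equation}
Then
\begin{equation}\label{eq:main}
 \cP(q,f)\subseteq_{0.6}\cQ(G)
 \qquad\text{and}\qquad
 \cQ(G)\subseteq_{2.6+2\log\beta}\cP(q,f).
\end{equation}
\item[(b)] Fix $f\in(0,1)$, and let $G$ contain each pair in $[d]\times[d]$ independently with probability $f$. Then \eqref{eq:main} holds with $q=fd$ and $\beta=1$, with probability tending to one as $d\to\infty$.
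\end{enumerate}
\end{theorem}

Condition \eqref{eq:expander} holds with $\beta=1$ for incidence graphs of symmetric designs, and with $\beta=\sqrt2$ for bipartite Ramanujan graphs of density at most $1/2$. The choice $f=1/2$ in part (b) is the uniform distribution on graphs. Thus time sharing is optimal to within a constant for almost every channel with two outputs of the same large dimension.

The converse follows from bounds that hold for every graph. For $0\le r\le1$, define
\[
 \vartheta_r(G)=\min\bigl\{\|h\|^2:\ h\in[-1,1]^{\cY_1\times\cY_2},\ h_{yz}=r\text{ for all }(y,z)\in G\bigr\}.
\]
Its square root is the value of a semidefinite program.

\begin{theorem}[Semidefinite outer bounds]\label{thm:sdp}
Let $K=2$, let $0\le r\le1$, and put $\mu=\max\{q_2,\vartheta_r(G)\}$. Every $(Q_1,Q_2)\in\cQ(G)$ satisfies
\begin{align}
 Q_1+Q_2&\le\log\vartheta_1(G),\label{eq:sdp-a}\\
 rQ_1+Q_2&\le\log\mu+2,\label{eq:sdp-b}\\
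 Q_1+Q_2&\le\log\mu+\frac{1-r}{1+r}\log q_1+2.\label{eq:sdp-c}
\end{align}
The same bounds hold with the receivers interchanged.
\end{theorem}

For general $K$, a \emph{slice} of $G$ is the bipartite graph obtained by fixing all but two coordinates. We say that $G$ has \emph{codegree at most $c$} if, in every slice, any two distinct vertices on the same side have at most $c$ common neighbours.

\begin{theorem}[Bounded codegree]\label{thm:codegree}
If $K\ge2$ and $G$ has codegree at most $c$, then
\[
 \cT(G)\subseteq\cQ(G)\subseteq_\delta\cT(G),\qquad
 \delta=\log\bigl(K(c+1)\bigr)+7.
\]
\end{theorem}

\begin{remark}[Sparse random channels]
Fix $K$ and $1/2<\alpha<1$, and keep each point of $[d]^K$ independently with probability $d^{-\alpha}$. The codegree exceeds $c$ with probability at most $K^2d^{K-(2\alpha-1)(c+1)}$. With high probability, the gap in Theorem~\ref{thm:codegree} is therefore independent of $d$, while $\log q_i=(1-\alpha)\log d+o(1)$.
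\end{remark}

\section{Proofs of the main results}

We first reduce the converse to a single channel use and record the achievable rates. We then prove Theorem~\ref{thm:sdp} in Section~\ref{sec:sdp}, deduce Theorem~\ref{thm:main} in Section~\ref{sec:expanders}, and prove Theorem~\ref{thm:codegree} in Section~\ref{sec:codegree}.

\subsection{Reduction to a single channel use}

\begin{definition}[Realization]
A \emph{realization} of $G$ consists of a unit vector $\psi\in\cH_1\otimes\dots\otimes\cH_K$ and projective measurements $\{P^i_y\}_{y\in\cY_i}$ on $\cH_i$ such that
\[
 \Pi\psi=\psi,\qquad \Pi:=\sum_{x\in G}P^1_{x_1}\otimes\dots\otimes P^K_{x_K}.
\]
We write $\rho_i$ for the marginal of $\psi$ on $\cH_i$ and set
\[
 \sigma_i=\sum_yP^i_y\rho_iP^i_y,\qquad
 C_i=D(\rho_i\|\sigma_i)=H(\sigma_i)-H(\rho_i).
\]
\end{definition}

Let $Y_i$ be the outcome of the $i$th measurement, and let $\cH_{-i}$ comprise the other systems. Each vector $P^i_y\psi$ has the same nonzero spectrum on $\cH_i$ and on $\cH_{-i}$. This gives the known identity \cite{Coles}
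\begin{equation}\label{eq:coles}
 C_i=H(Y_i|\cH_{-i}).
\end{equation}
Measuring all the other systems decomposes $\rho_i$ into positive operators, each supported on at most $q_i$ of the blocks $P^i_y$. The pinching inequality, applied to each term, yields
\begin{equation}\label{eq:pinch}
 \rho_i\le q_i\sigma_i,\qquad\text{and hence}\qquad C_i\le\log q_i.
\end{equation}

\begin{lemma}[Single-letter reduction]\label{lem:single}
Let $\mathcal D\subseteq\mathbb R^K_{\ge0}$ be closed, convex and downward closed. If $(C_1,\dots,C_K)\in\mathcal D$ for every realization of $G$, then $\cQ(G)\subseteq\mathcal D$.
\end{lemma}

\begin{proof}
Consider first a pure state $\psi$ in $R_1\cdots R_K\otimes\mathcal S_G^{\otimes n}$, and put $\cH_i=R_iB_i^n$. For each $t\in[n]$, measuring the $t$th output of every receiver in the computational basis makes $\psi$ a realization of $G$. Denote its outcomes by $Y_{i,t}$ and its relative entropies by $C_{i,t}$. We have
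\[
 H(B_i^n)\le H(Y_i^n)\le H(Y_i^n\cH_{-i}),\qquad H(R_iB_i^n)=H(\cH_{-i}).
\]
Strong subadditivity and \eqref{eq:coles} now give
\begin{equation}\label{eq:single}
 I_c(R_i\rangle B_i^n)_\psi\le H(Y_i^n|\cH_{-i})\le\sum_{t=1}^nC_{i,t}
 \qquad\text{for every }i.
\end{equation}

The state of a code before decoding is a mixture of such pure states. Coherent information is convex, so the vector with entries $n^{-1}I_c(R_i\rangle B_i^n)$ is dominated by a point of $\mathcal D$. If the error is $\varepsilon$, data processing and continuity of conditional entropy \cite{Winter} give
\[
 I_c(R_i\rangle B_i^n)\ge(1-2\varepsilon)\log\dim A_i-2.
\]
Divide by $n$ and pass to the limit.
\end{proof}

In particular, $Q_i\le\log q_i$ on $\cQ(G)$. It remains to prove the outer bounds with $C_i$ in place of $Q_i$.

\subsection{Achievability}

We use the coding theorem of Dupuis, Hayden and Li \cite[Theorem~4]{DHL}. If a state on $R_1R_2B_1B_2$ is obtained by sending part of a pure state through a broadcast channel, then every pair with $0\le Q_i\le I_c(R_i\rangle B_i)$ lies in the unassisted capacity region.

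\begin{lemma}[Achievable pairs]\label{lem:inner}
Let $K=2$.
\begin{enumerate}
\item[(a)] Let $\phi$ be a complex matrix supported on $G$ with $\|\phi\|_2=1$. Let $(Y_1,Y_2)$ have law $|\phi_{yz}|^2$, and put $E=H(\phi\phi^*)$. Then $(H(Y_1)-E,\,H(Y_2)-E)\in\cQ(G)$, provided both entries are nonnegative.
\item[(b)] Let $G\subseteq[d_1]\times[d_2]$ have density $f\ge1/2$. The matrix $\phi=\sA/\sqrt{|G|}$ satisfies
\[
 H(Y_1)\ge\log\frac{|G|}{q_2},\qquad
 H(Y_2)\ge\log\frac{|G|}{q_1},\qquad
 E\le h_2(f)+(1-f)\log d_1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), send the last register of $\sum_{y,z}\phi_{yz}\ket y^{R_1}\ket z^{R_2}\ket{(y,z)}$. The output has $H(B_i)=H(Y_i)$ and $H(R_iB_i)=E$.

For (b), each value of $Y_1$ has probability at most $q_2/|G|$, and similarly for $Y_2$. Pairing $\phi$ with uniform unit vectors on both sides shows that the largest eigenvalue $p$ of $\phi\phi^*$ is at least $f$. Finally, $E\le h_2(p)+(1-p)\log d_1$, and this expression decreases for $p\ge1/2$.
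\end{proof}

\subsection{The semidefinite bounds}\label{sec:sdp}

In this subsection entropies are in nats. Fix a realization with $K=2$ and write $\av Z=\langle\psi,Z\psi\rangle$. The space $\supp\sigma_i$ contains $\supp\rho_i$ and is invariant under every $P^i_y$. We may therefore assume that $\sigma_1$ and $\sigma_2$ are invertible. For a real matrix $h$, define
\[
 X_1=\sigma_1^{-1}\otimes\rho_2,\qquad
 X_2=\rho_1\otimes\sigma_2^{-1},\qquad
 L=\sigma_1^{-1}\otimes\sigma_2,\qquad
 \hat h=\sum_{y,z}h_{yz}P^1_y\otimes P^2_z.
\]
The vector $\psi$ lies in the supports of $X_1$ and $X_2$. The operators $L$, $\hat h$ and $\Pi$ commute.

\begin{lemma}[Operator estimates]\label{lem:operators}
The following hold:
\begin{gather}
 \av{\ln X_i}=C_i,\qquad \av{\ln L}=C_1-C_2,\label{eq:logs}\\
 \|X_1^{1/2}\hat hX_2^{1/2}\|\le\|h\|,\label{eq:norm}\\
 X_1\le q_2L,\qquad \av{X_i}\le q_i,\qquad \av{L^{-1}}\le q_2.\label{eq:caps}
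\end{gather}
\end{lemma}

\begin{proof}
The identities \eqref{eq:logs} follow from $H(\rho_1)=H(\rho_2)$ and $-\Tr\rho_i\ln\sigma_i=H(\sigma_i)$.

Put $a_y=\sigma_1^{-1/2}P^1_y\rho_1^{1/2}$ and $b_z=\rho_2^{1/2}P^2_z\sigma_2^{-1/2}$. Then
\[
 X_1^{1/2}\hat hX_2^{1/2}=\sum_{y,z}(a_y\otimes I)\,h_{yz}\,(I\otimes b_z),
 \qquad \sum_ya_ya_y^*=I,\qquad \sum_zb_z^*b_z=I.
\]
The first sum is the product of a row of norm one, the matrix $h\otimes I$, and a column of norm one. This proves \eqref{eq:norm}.

The bound $X_1\le q_2L$ is \eqref{eq:pinch}. By the same inequality, the second marginal of $(I\otimes\sigma_2^{-1/2})\psi$ is at most $q_2I$. Its first marginal has the same nonzero spectrum. Pairing that marginal with $\rho_1$ and with $\sigma_1$ gives $\av{X_2}\le q_2$ and $\av{L^{-1}}\le q_2$. The bound on $\av{X_1}$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $h$ attain $\vartheta_r(G)$. Then $\hat h$ is a Hermitian contraction and $\hat h\Pi=r\Pi$.

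\emph{Integral representation.}
For $\gamma,\kappa>0$, put
\[
 F_i(\gamma)=\av{X_i(X_i+\gamma)^{-1}},\qquad
 \Theta(\gamma)=F_1(\gamma)+F_2(\kappa/\gamma)-1.
\]
For positive numbers $a,b$, we have $\int_0^\infty\bigl(\frac a{a+\gamma}-\frac b{b+\gamma}\bigr)\frac{d\gamma}\gamma=\ln(a/b)$. Take $a=x_1$ and $b=\kappa/x_2$, and average each $x_i$ over the spectral distribution of $X_i$ in $\psi$. By \eqref{eq:logs},
\begin{equation}\label{eq:integral}
 C_1+C_2=\ln\kappa+\int_0^\infty\Theta(\gamma)\frac{d\gamma}\gamma.
\end{equation}

\emph{The tails.}
Since $F_i\le1$, both $F_1(\gamma)$ and $F_2(\kappa/\gamma)$ bound $\Theta(\gamma)$ from above. Jensen's inequality and \eqref{eq:caps} give $F_i(\gamma)\le q_i/(q_i+\gamma)$. Consequently,
\begin{equation}\label{eq:tails}
 \int_0^{\kappa/q_2}\Theta(\gamma)_+\frac{d\gamma}\gamma\le\ln2,\qquad
 \int_{q_1}^\infty\Theta(\gamma)_+\frac{d\gamma}\gamma\le\ln2.
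\end{equation}

\emph{A pointwise bound.}
Suppose that $0\le\eta<1$ and $(1-\eta)\kappa\ge\|h\|^2$. Set $\gamma_1=\gamma$ and $\gamma_2=\kappa/\gamma$, and define
\[
 w_i=X_i^{1/2}(X_i+\gamma_i)^{-1}\psi,\qquad u_i=X_i^{1/2}w_i.
\]
Both $\langle\psi,u_i\rangle$ and $\|u_i\|^2+\gamma_i\|w_i\|^2$ equal $F_i(\gamma_i)$. Thus
\begin{equation}\label{eq:variational}
 F_i(\gamma_i)=2\Re\langle\psi,u_i\rangle-\|u_i\|^2-\gamma_i\|w_i\|^2.
\end{equation}
By \eqref{eq:norm},
\[
 (1-\eta)\gamma_1\|w_1\|^2+\gamma_2\|w_2\|^2
 \ge2\|h\|\,\|w_1\|\,\|w_2\|\ge2\Re\langle\hat hu_1,u_2\rangle.
\]
Also, $X_1\le q_2L$ implies $X_1^{1/2}L^{-1}X_1^{1/2}\le q_2I$. Hence $\eta\gamma_1\|w_1\|^2\ge\langle u_1,Nu_1\rangle$, where $N=\eta\gamma L^{-1}/q_2$. We insert these two estimates into \eqref{eq:variational} and collect the terms containing $u_2$. They are
\[
 2\Re\langle\psi-\hat hu_1,u_2\rangle-\|u_2\|^2
 \le\|\psi-\hat hu_1\|^2=1-2r\Re\langle\psi,u_1\rangle+\|\hat hu_1\|^2.
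\]
With $v=\Pi u_1$, it follows that
\begin{align}
 \Theta(\gamma)
 &\le2(1-r)\Re\langle\psi,u_1\rangle-\langle u_1,(I-\hat h^2+N)u_1\rangle\notag\\
 &\le2(1-r)\Re\langle\psi,v\rangle-\langle v,(1-r^2+N)v\rangle.\label{eq:quadratic}
\end{align}
The second line uses that $I-\hat h^2+N$ is positive semidefinite and commutes with $\Pi$.

\emph{Choice of parameters.}
If $r=1$, take $\eta=0$ and $\kappa=\vartheta_1(G)$. Then $\Theta\le0$, and \eqref{eq:integral} proves \eqref{eq:sdp-a}. This also gives the other two bounds at $r=1$.

Now let $r<1$ and $s=(1-r)/(1+r)$. Maximizing \eqref{eq:quadratic} over $v$ gives
\begin{equation}\label{eq:pointwise}
 \Theta(\gamma)\le(1-r)^2\bigl\langle(1-r^2+\eta\gamma L^{-1}/q_2)^{-1}\bigr\rangle.
\end{equation}
For $\eta=0$ and $\kappa=\mu$, the right side equals $s$. Since $\mu\ge q_2$, the values of $\gamma$ not covered by \eqref{eq:tails} lie in $[1,q_1]$. They contribute at most $s\ln q_1$, which proves \eqref{eq:sdp-c}.

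Finally, take $\eta=1/2$ and $\kappa=2\mu$. Integrating \eqref{eq:pointwise} gives
\begin{align*}
 \int_{2\mu/q_2}^\infty\Theta(\gamma)\frac{d\gamma}\gamma
 &\le s\bigl\langle\ln\bigl(1+(1-r^2)q_2^2L/\mu\bigr)\bigr\rangle\\
 &\le s\av{\ln L}+s\av{\ln(q_2+L^{-1})}\\
 &\le s\bigl(C_1-C_2+\ln(2q_2)\bigr).
\end{align*}
The last step uses \eqref{eq:logs}, Jensen's inequality and \eqref{eq:caps}. Together with \eqref{eq:integral} and the first bound in \eqref{eq:tails}, this yields
\[
 (1-s)C_1+(1+s)C_2\le\ln(4\mu)+s\ln(2q_2)\le(1+s)\ln(4\mu).
\]
Since $(1-s)/(1+s)=r$, we obtain \eqref{eq:sdp-b}. All three bounds hold for every realization, so Lemma~\ref{lem:single} completes the proof.
\end{proof}

\subsection{Expanders and random graphs}\label{sec:expanders}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the inequality $t\log(a/t)\le a(\log e)/e<0.531a$ for $a,t>0$. We first prove part (a).

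Suppose that $f\le1/2$. Then $\cP(q,f)=\cT(G)$ is achievable. The matrix $h=(\sA-f\sJ)/(1-f)$ is feasible for $\vartheta_1$, and $\|h\|^2\le4\beta^2q/(1-f)\le8\beta^2q$. By \eqref{eq:sdp-a},
\begin{equation}\label{eq:low-density}
 Q_1+Q_2\le\log q+3+2\log\beta.
\end{equation}

Suppose next that $f>1/2$, and put $r=(1-f)/f$. Then $\cP(q,f)$ consists of the nonnegative pairs with $\max\{rQ_1+Q_2,\,Q_1+rQ_2\}\le\log q$. By Lemma~\ref{lem:inner}, the pair $(a_+,a_+)$ is in $\cQ(G)$, where
\[
 a=f\log d-h_2(f)=f\log q-(1-f)\log\frac1{1-f}>f\log q-0.54.
\]
Convexity gives the first inclusion in \eqref{eq:main}. The matrix $h=(\sA-f\sJ)/f$ equals $r$ on $G$ and $-1$ elsewhere. Since $4f(1-f)\le1$, it has $\|h\|^2\le\beta^2q/f^3$. Thus \eqref{eq:sdp-b} gives
\begin{equation}\label{eq:high-density}
 \max\{rQ_1+Q_2,\,Q_1+rQ_2\}\le\log q+\log(4/f^3)+2\log\beta.
\end{equation}

Let $Q\in\cQ(G)$ and $\delta=2.53+2\log\beta$. If a coordinate of $Q$ is below $\delta$, the lowered point lies on an axis and belongs to $\cP(q,f)$ because $Q_i\le\log q$. Otherwise, lowering both coordinates by $\delta$ reduces the left side of \eqref{eq:low-density} by $2\delta$ and that of \eqref{eq:high-density} by $\delta/f$. This suffices, since
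\[
 f\log(4/f^3)=3f\log(2^{2/3}/f)<2.53.
\]

For part (b), with probability tending to one, every degree is $(1+o(1))fd$ and the density is $f+O(d^{-1}\log d)$. A $d\times d$ matrix of i.i.d.\ centered entries, with a fixed law of variance $v$ and finite fourth moment, has norm $(2+o(1))\sqrt{vd}$ with high probability \cite{YBK}. Hence \eqref{eq:expander} holds with $\beta=1+o(1)$. The matrices $h$ above remain feasible, and each estimate changes by $o(1)$. The margins $0.54<0.6$ and $2.53<2.6$ absorb this change.
\end{proof}

\begin{remark}
If $S\times T\subseteq G$, then \eqref{eq:expander} implies $|S||T|\le4\beta^2q/(1-f)$. For fixed $f>1/2$ and $\beta$, codes built from complete bipartite subgraphs therefore gain only a constant over time sharing. They do not approach the vertex $(f,f)\log q$.
\end{remark}

\subsection{Channels of bounded codegree}\label{sec:codegree}

\begin{lemma}[Near orthogonality of local tests]\label{lem:tests}
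Let $G$ have codegree at most $c$, and fix a realization. Let $T_i$ be orthogonal projectors on $\cH_i$, and put $p_i=\Tr T_i\rho_i$ and $s_i=\Tr T_i\sigma_i$. For $i\ne j$,
\begin{equation}\label{eq:tests}
 |\langle\Pi T_i\psi,\Pi T_j\psi\rangle|\le\sqrt{c+1}\,\bigl(\sqrt{s_ip_j}+\sqrt{p_is_j}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Expand $\psi$ in a product basis of the other systems that refines their measurements. Each component is an unnormalized realization of a slice. The inner product in \eqref{eq:tests} and the numbers $p_i,p_j,s_i,s_j$ are sums over these components. By the Cauchy--Schwarz inequality, it is enough to treat $K=2$.

Choose bases that refine the two measurements, and identify vectors with matrices. Thus $\psi$ has blocks $\psi_{yz}$, which vanish outside $G$. Fix $\varepsilon>0$, and put $\tau_i=\sigma_i+\varepsilon I$ and $L=\tau_1^{-1}\otimes\tau_2$. We claim that every $\phi$ in the range of $\Pi$ satisfies
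\begin{equation}\label{eq:claim}
 |\langle\psi,T_1\phi\rangle|^2\le\Tr(T_1\tau_1)\,\langle\phi,(I+cL)\phi\rangle.
\end{equation}

Split $T_1=T_{\rm d}+T_{\rm o}$ into its block-diagonal and off-diagonal parts. Let $\Xi$ be the off-diagonal part of $\phi\psi^*$. Its block $\Xi_{yy'}=\sum_z\phi_{yz}\psi_{y'z}^*$ has at most $c$ nonzero summands. Moreover, $\sum_{y'}\psi_{y'z}^*\psi_{y'z}$ is the $z$th block of $\sigma_2^{\mathsf T}$. Therefore
\[
 \|\tau_1^{-1/2}\Xi\|_2^2
 \le c\sum_{y,y',z}\|\tau_1^{-1/2}\phi_{yz}\psi_{y'z}^*\|_2^2
 =c\,\langle\phi,(\tau_1^{-1}\otimes\sigma_2)\phi\rangle
 \le c\,\langle\phi,L\phi\rangle.
\]
Since $\|T_{\rm d}\psi\|^2=\Tr T_{\rm d}^2\sigma_1$, we obtain
\[
 |\langle\psi,T_1\phi\rangle|
 \le|\langle T_{\rm d}\psi,\phi\rangle|+|\Tr T_{\rm o}\Xi|
 \le\|T_{\rm d}\tau_1^{1/2}\|_2\,\langle\phi,\phi\rangle^{1/2}
 +\|T_{\rm o}\tau_1^{1/2}\|_2\,\langle\phi,cL\phi\rangle^{1/2}.
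\]
The squares of the two Hilbert--Schmidt norms sum to $\Tr T_1\tau_1$. Another application of Cauchy--Schwarz proves \eqref{eq:claim}.

Let $\Lambda$ be the spectral projector of $L$ for $(0,1]$. It commutes with $\Pi$. Substituting $\phi=\Lambda\Pi T_1\psi$ into \eqref{eq:claim} gives
\[
 \|\Lambda\Pi T_1\psi\|^2\le(c+1)\Tr T_1\tau_1.
\]
Interchanging the receivers replaces $L$ by $L^{-1}$, so $\|(I-\Lambda)\Pi T_2\psi\|^2\le(c+1)\Tr T_2\tau_2$. Finally,
\[
 \langle\Pi T_1\psi,\Pi T_2\psi\rangle
 =\langle\Lambda\Pi T_1\psi,T_2\psi\rangle+\langle T_1\psi,(I-\Lambda)\Pi T_2\psi\rangle.
\]
Bound each term by Cauchy--Schwarz and let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codegree}]
We work in nats. For states with $\supp\rho\subseteq\supp\sigma$, Frenkel's formula \cite{Frenkel}, in the form given in \cite{HircheTomamichel}, reads
\[
 D(\rho\|\sigma)=\int_1^\infty\left(\frac{\Tr(\rho-\gamma\sigma)_+}\gamma+\frac{\Tr(\sigma-\gamma\rho)_+}{\gamma^2}\right)d\gamma.
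\]
Fix a realization. Receivers with $q_i=1$ have $C_i=0$ and may be omitted from the sums below. Let $T_i(\gamma)$ project onto the strictly positive part of $\rho_i-\gamma\sigma_i$, and put $p_i(\gamma)=\Tr T_i(\gamma)\rho_i$. Then
\[
 \Tr(\rho_i-\gamma\sigma_i)_+\le p_i(\gamma),\qquad
 \Tr T_i(\gamma)\sigma_i\le p_i(\gamma)/\gamma.
\]
By \eqref{eq:pinch}, $p_i(\gamma)=0$ for $\gamma\ge q_i$. Set $\theta=4K(c+1)$. The second term in Frenkel's formula contributes at most one, so
\begin{equation}\label{eq:levels}
 C_i\le1+\ln\theta+t_i\ln q_i,\qquad t_i:=\int_0^1p_i(\theta q_i^\xi)\,d\xi.
\end{equation}

Fix $\xi\in[0,1]$ and a set $S$ of receivers. Abbreviate
\[
 p_i=p_i(\theta q_i^\xi),\qquad
 u_i=\Pi T_i(\theta q_i^\xi)\psi,\qquad
 \epsilon_i=\frac{q_i^{-\xi/2}}{2\sqrt K},\qquad
 p=\sum_{i\in S}p_i.
\]
We have $\langle\psi,u_i\rangle=p_i$ and $\|u_i\|^2\le p_i$. Lemma~\ref{lem:tests} gives $|\langle u_i,u_j\rangle|\le\sqrt{p_ip_j}(\epsilon_i+\epsilon_j)$ for $i\ne j$. Hence
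\[
 p^2\le\Bigl\|\sum_{i\in S}u_i\Bigr\|^2
 \le p+2\Bigl(\sum_{i\in S}\epsilon_i\sqrt{p_i}\Bigr)\Bigl(\sum_{j\in S}\sqrt{p_j}\Bigr)
 \le p+2p\sqrt K\sum_{i\in S}\epsilon_i.
\]
Thus $p\le1+\sum_{i\in S}q_i^{-\xi/2}$. Integrating over $\xi$ gives $\sum_{i\in S}(t_i-2/\ln q_i)\le1$.

Since $S$ was arbitrary, the numbers $\lambda_i=(t_i-2/\ln q_i)_+$ sum to at most one. By \eqref{eq:levels},
\[
 C_i\le\lambda_i\ln q_i+\ln\theta+3.
\]
In bits, the additive term is $\log(K(c+1))+2+3\log e<\delta$. Apply Lemma~\ref{lem:single} to the set of nonnegative tuples that lie in $\cT(G)$ after being lowered by $\delta$. This set is closed, convex and downward closed.
\end{proof}

\section{Applications}

\subsection{Exactly solvable channels}

The bound \eqref{eq:sdp-a} has no additive loss. The first of the following examples is the Blackwell channel when $d=2$, in which case the result is due to \cite[Section~8.1]{BGSS}.

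\begin{proposition}[Channels from Hadamard matrices]
Let $h$ be a real $d\times d$ Hadamard matrix whose first row and column consist of ones, and let $G=\{(y,z):h_{yz}=1\}$. Then
\[
 \cQ(G)=\{(Q_1,Q_2)\in\mathbb R^2_{\ge0}:Q_1+Q_2\le\log d\}.
\]
\end{proposition}

\begin{proof}
We have $q_1=q_2=d$ and $\vartheta_1(G)\le\|h\|^2=d$.
\end{proof}

For the \emph{magic square channel}, a symbol $y$ is a row of a $3\times3$ grid together with an assignment of signs to its cells whose product is $+1$. A symbol $z$ is a column together with an assignment whose product is $-1$. The pair belongs to $G$ if the assignments agree on their common cell. This graph has twelve vertices on each side and is $6$-regular, so time sharing has sum rate $\log6$.

\begin{proposition}[Magic square]
The magic square channel has $Q_\Sigma(G)=\log9$, attained at $(\log3,\log3)$.
\end{proposition}

\begin{proof}
The Mermin--Peres square \cite{Mermin,Peres} assigns a $\pm1$-valued observable on $\mathbb C^4$ to each cell. Observables in a row commute and have product $I$, while those in a column commute and have product $-I$. Their joint eigenvectors $u_y$ and $v_z$ form three orthonormal bases on each side, and $\langle u_y,v_z\rangle=0$ outside $G$. The matrix $\phi_{yz}=\langle u_y,v_z\rangle/6$ is normalized, has uniform marginals, and has rank four. Lemma~\ref{lem:inner} gives each receiver the rate $\log12-\log4$.

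For a cell $k$, let $a_k(y)$ be the sign that $y$ assigns to $k$, or zero if $k$ is not in its row. Define $b_k(z)$ in the same way. Then $2\sA-\sJ=\sum_ka_kb_k^{\mathsf T}$. The vectors $a_k$ have length two and are orthogonal to each other and to the constants, and so are the $b_k$. Hence $h=\frac14\sJ+\frac34(2\sA-\sJ)$ has norm $3$. It equals $1$ on $G$ and $-1/2$ elsewhere, so $\vartheta_1(G)\le9$.
\end{proof}

\subsection{Unequal output dimensions}

When the output dimensions differ, the bounds still determine the sum capacity of an expander.

\begin{proposition}
Let $G\subseteq[d_1]\times[d_2]$ be biregular, with $d_1\le d_2$ and density $f\in(0,1)$. Suppose that \eqref{eq:expander} holds with $d=d_2$. Then
\[
 -2\le Q_\Sigma(G)-\log q_2-(2f-1)_+\log q_1\le5+2\log\beta.
\]
\end{proposition}

\begin{proof}
Here $q_i=fd_i$. For the upper bound, use the matrices of Section~\ref{sec:expanders} in \eqref{eq:sdp-a} if $f\le1/2$, and in \eqref{eq:sdp-c} if $f>1/2$. In both cases $\|h\|^2\le8\beta^2q_2$, and in the second $(1-r)/(1+r)=2f-1$.

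The pair $(0,\log q_2)$ gives the lower bound if $f\le1/2$ or $f\log d_1\le1$. Otherwise Lemma~\ref{lem:inner} gives a nonnegative pair with sum at least $\log d_2+(2f-1)\log d_1-2$.
\end{proof}

\subsection{Entanglement of purification}

The entanglement of purification $E_P(\omega^{B_1B_2})$ is the minimum of $H(R_1B_1)$ over purifications on $R_1R_2B_1B_2$. Its regularization $E_P^\infty$ is the entanglement cost of preparing $\omega$ with a vanishing rate of communication \cite{THLD}.

\begin{corollary}
Let $G$ be as in Theorem~\ref{thm:main}(a), with $f\ge1/2$. Let $\omega$ be the classical state that is uniform on $G$. Then $I(B_1;B_2)_\omega\le1$, whereas
\[
 -2.6-2\log\beta\le E_P^\infty(\omega)-(1-f)\log d\le1.
\]
\end{corollary}

\begin{proof}
The mutual information is $\log(1/f)$, and the purification in Lemma~\ref{lem:inner} gives the upper bound. A purification of $\omega^{\otimes n}$ with entanglement $E$ has both coherent informations equal to $n\log d-E$. We proved \eqref{eq:sdp-b} for every realization. With $r=(1-f)/f$, inequality \eqref{eq:single} therefore gives
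\[
 \log d-E/n\le f\log(4\beta^2q/f^3)\le f\log d+2.6+2\log\beta.\qedhere
\]
\end{proof}

\section{Confidential classical versus quantum communication}

In the confidential task, each receiver decodes an independent uniform classical message $M_i$. We require $I(M_i;B_{-i}^n|M_{-i})\to0$ for every $i$, so each message stays secret from all the other receivers together. For $K=2$, this is the model of \cite{BGSS}. Write $C_\Sigma(G)$ for the confidential sum capacity.

For two receivers, the confidential region is the convex hull of the rectangles
\[
 [0,H(Y_1|Y_2)]\times[0,H(Y_2|Y_1)]
\]
over all distributions on $G$ \cite[Section~7.4]{BGSS}. For a $q$-regular graph it is the square $[0,\log q]^2$. Theorem~\ref{thm:main} thus shows that $C_\Sigma/Q_\Sigma$ tends to $\min\{2,1/f\}$ for expanders with fixed $f$ and $\beta$ and growing degree. The next theorem gives the extreme value of this ratio for every number of receivers.

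\begin{theorem}[Maximal separation]
Let $K\ge2$. Every coherent deterministic channel with $K$ receivers satisfies $C_\Sigma(G)\le KQ_\Sigma(G)$. For every prime power $q$, there is such a channel with
\[
 C_\Sigma(G)=K\log q,\qquad Q_\Sigma(G)\le\log q+K(\log K+8).
\]
Its confidential sum capacity is attained in one use, with zero error and perfect secrecy.
\end{theorem}

\begin{proof}
Merge all receivers other than $i$, and regard their messages as encoder randomness. The two-receiver formula bounds the confidential rate of receiver $i$ by $\max H(Y_i|Y_{-i})\le\log q_i$. Hence $C_\Sigma(G)\le\sum_i\log q_i\le KQ_\Sigma(G)$.

For the example, let the output of receiver $i$ be $y_i=(m_i,(w_{ij})_{j\ne i})\in\mathbb F_q^K$. Define $G$ by the equations
\[
 w_{ij}+w_{ji}=m_im_j\qquad(i\ne j).
\]
Each pair of receivers thus obeys the relation of a Popescu--Rohrlich box over $\mathbb F_q$.

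To send $(m_1,\dots,m_K)$, the encoder draws the $w_{ij}$ with $i<j$ independently and uniformly, and solves for the rest. Receiver $i$ reads $m_i$. The other receivers see only the share $w_{ji}$ from each equation that involves $m_i$. These shares are uniform and independent of everything else they see, so secrecy is perfect.

Once the other outputs are fixed, $y_i$ is determined by $m_i$, which is arbitrary. Thus $q_i=q$. In the slice with free coordinates $i$ and $j$, suppose that $y_i\ne y_i'$ have a common neighbour $y_j$. Then $m_i\ne m_i'$, and
\[
 (m_i-m_i')m_j=w_{ij}-w_{ij}'
\]
determines $m_j$, and hence $y_j$. The codegree is therefore at most one. Theorem~\ref{thm:codegree} gives the bound on $Q_\Sigma(G)$.
\end{proof}

\section{Discussion}

For a regular graph, the degree alone determines the confidential capacity region and the two single-user quantum capacities. The simultaneous quantum rates depend on more of the graph. For expanders with equal sides, the degree and the density determine them up to a constant, with a transition at density one half. Under bounded codegree, time sharing is nearly optimal for any fixed number of receivers, even when all of them can receive confidential messages at their single-user rates.

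We have not obtained an exact formula for a general coherent deterministic channel. In particular, we do not know whether the convex hull of the rates in Lemma~\ref{lem:inner}(a) is always the capacity region. The full region of a dense expander with very unequal sides also remains open, as does that of a dense random channel with three or more receivers.

\end{document}
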